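# The Gain from Dummy Packet Broadcasting in Time-correlated Wireless Networks with Imperfect CSI and Stringent Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that learns its channels from ARQ feedback may give up a slot and broadcast a dummy packet, which carries no data but draws feedback from many users. Ouyang, Eryilmaz and Shroff used this action to approach the throughput region of a relaxed system, where the limit on transmissions holds only on average. That region, however, was derived for schedulers that cannot broadcast. We ask how far beyond it a broadcasting scheduler can go.

We consider $N$ independent, positively correlated ON/OFF Markov channels, at most $M$ data transmissions per slot, and dummy packets that may collect feedback from all users. For every $N$ and $M$ we determine exactly the largest gain over all channel statistics. The relaxed region is an outer bound for all statistics if and only if $N\le 2M$. The least average budget that always matches broadcasting has a closed form, equal to $N/3$ when $N\ge 7M/2$. The largest throughput gain over the relaxed region depends only on $\kappa=N/M$ and is asymptotic to $\kappa/4$. For dummy slots fixed in advance, the exact gain is asymptotic to $2\kappa/(9\sqrt3)$. This second factor is also the largest many-user gain of arbitrary broadcasting policies over policies without dummy packets, when $\kappa$ is fixed, transition probabilities are bounded below, and user weights are comparable.

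## I. Introduction

A scheduler can exploit channel fluctuations only as far as it knows about them. When Channel State Information (CSI) comes from ARQ feedback, each transmission both carries data and refreshes the scheduler's knowledge of one channel. A limit of $M$ transmissions per slot is therefore also a limit on how fast the scheduler can learn.

Over Markovian channels this is a Restless Multi-armed Bandit Problem. The usual benchmark is Whittle's relaxation [3], which imposes the limit only in the long-term average. For ON/OFF channels the relaxed problem is solved by threshold policies [4][5], and its stability region is achieved in [2]. Under the per-slot limit, [5] gives a $(2+\epsilon)$-approximation for $M=1$, and [7][8] approach the relaxation when there are many arms. In these results an arm is observed only when it is served.

Ouyang, Eryilmaz and Shroff [1] add a new action. When their index rule selects more than $M$ users, the base station broadcasts a dummy packet and collects the feedback of the selected users. They compare the resulting algorithm with the relaxed region $\Lambda_{rel}^{N,M}$. However, a dummy slot can reveal more than $M$ channels, so the argument that makes $\Lambda_{rel}^{N,M}$ an outer bound does not cover the enlarged class of policies.

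Explicit probing has been studied in other forms. These include joint probing and transmission [9], probing one Markov channel at a time [10], probing individual arms at a cost [5, Sec. 7], allocating a limited number of pilots [11], and choosing between pilot and data slots on a fading link [12]. Li and Neely [6] list limited probing as an extension left open by their capacity bounds. To our knowledge, no earlier work bounds sharply what a broadcast adds to the throughput region.

In this paper we determine this gain for independent, positively correlated ON/OFF channels. Our contributions are as follows:

- For all $N$, $M$, $G\ge1$ and $K>0$, we give a necessary and sufficient condition for the region with broadcasting to lie in $G\Lambda_{rel}^{N,K}$ for all channel statistics.

- We deduce that the benchmark of [1] bounds every broadcasting policy, for all statistics, exactly when $N\le 2M$. We also obtain the least valid average budget and the least valid scaling factor.

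- We solve the same problem for dummy slots fixed in advance. With many users, transition probabilities bounded below and comparable weights, the resulting factor is the exact largest gain over scheduling without dummy packets. It exceeds one if and only if $N/M>2$.

Our outer bounds start from the single-user dual solution of Guha, Munagala and Shi [5]. The new step is a pathwise accounting of the feedback gathered in dummy slots.

## II. System Model

### A. Downlink Scheduling Problem

We use the model of [1]. A base station serves $N$ users. The channels $C_i[t]\in\{0,1\}$ are independent stationary Markov chains with transition probabilities $p^i_{jk}$. We assume
$$p^i_{01}>0,\qquad p^i_{10}>0,\qquad \rho_i:=p^i_{11}-p^i_{01}>0,$$
and "all channel statistics" means all such choices.

Fix an integer $M$ with $1\le M\le N$, and let $\kappa=N/M$. Each slot is of one of two kinds.

- In a *data slot*, at most $M$ users are scheduled, indicated by $a_i[t]=1$. Each scheduled user receives $C_i[t]$ packets and reports $C_i[t]$ at the end of the slot.
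- In a *dummy slot*, $a_i[t]=0$ for all $i$, and every user reports $C_i[t]$ at the end of the slot.

Since reports can be ignored, this covers dummy packets addressed to a subset of the users. Decisions may depend on past reports and on randomness independent of the channels.

### B. Belief Value Evolution

Let $b^i_s=p^i_{01}/(1-\rho_i)$ be the stationary ON probability. If user $i$ last reported state $c$, and did so $l$ slots ago, its belief value $\pi_i[t]$ equals $b^i_{c,l}$, where
$$b^i_{0,l}=b^i_s(1-\rho_i^l),\qquad b^i_{1,l}=b^i_s+(1-b^i_s)\rho_i^l .$$
Given the scheduler's history, the channels are independent and are ON with these probabilities.

### C. Network Throughput Regions

The throughput region of a class of policies is the closure of the set of $\boldsymbol\lambda\ge0$ for which some policy in the class has
$$\lambda_i\le\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}a_i[t]C_i[t]\quad\text{for all } i .$$
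We consider four regions:

- $\Lambda_{bc}^{N,M}$, for all the policies above;
- $\Lambda_{fix}^{N,M}$, for policies whose dummy slots are chosen independently of the channels;
- $\Lambda_{str}^{N,M}$, for policies without dummy slots;
- $\Lambda_{rel}^{N,K}$, for policies without dummy slots in which the per-slot limit is replaced by $\limsup_T\frac1T\mathbb E\sum_{t<T}\sum_i a_i[t]\le K$, with $K>0$ real.

Arrivals independent of the channels count as randomization, and a stable queue is served at no less than its arrival rate. Our outer bounds therefore apply to queue-based policies as well.

Each region is compact, convex (by randomizing at time $0$), and closed under decreasing coordinates. For weights $\mathbf r\ge0$, let $V_{bc}$, $V_{fix}$, $V_{str}$ and $V_{rel}$ be the maxima of $\mathbf r\cdot\boldsymbol\lambda$ over the four regions. An inclusion between regions is equivalent to the corresponding inequality for all $\mathbf r\ge0$.

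## III. Weighted Sum-throughput Maximization under a Relaxed Constraint

We first recall the relaxed problem. The *threshold policy* $l$ schedules a user again in the next slot after an ACK, and $l$ slots later after a NACK. Its throughput and transmission rate are [5, Lemma 2.5]
$$s^i_l=\frac{b^i_{0,l}}{b^i_{0,l}+l\,p^i_{10}},\qquad x^i_l=\frac{b^i_{0,l}+p^i_{10}}{b^i_{0,l}+l\,p^i_{10}} .$$
Define the net reward at unit price per transmission by
$$g_i(r)=\max\Big\{0,\ \sup_{l\ge1}\,(r s^i_l-x^i_l)\Big\}.$$

**Lemma 1** ([4][5])**.** *We have*
$$V_{rel}(\mathbf r,N,K)=\inf_{\omega>0}\ \omega\Big[K+\sum_{i=1}^N g_i(r_i/\omega)\Big].\tag{1}$$
*This value is approached by policies in which each user, independently at time $0$, either draws a threshold from a finite set or stays idle forever.*

**Proof:** Appendix A gives a proof, because its intermediate inequalities are needed later. ∎

## IV. Gain of Broadcasting under Stringent Constraint

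### A. The Value of a Report

Call a triple $(\rho,B,g)$ *admissible* if $0<\rho<1$, $B\ge0$, $g\ge0$, and
$$B(1-\rho^l)\le 1+lg\quad\text{for all integers } l\ge1.\tag{2}$$
Such a triple describes a user of large weight who is rarely ON. Scheduling this user $l$ slots after a NACK has value $B(1-\rho^l)$ and price $1$, and $g$ bounds its net reward per slot.

For $G\ge1$ and integers $L\ge1$, define the following suprema over admissible triples:
$$\theta_L(G)=\sup\{B(\rho-\rho^{L+1})-GLg\},\qquad \tilde\theta_L(G)=\sup\{B(\rho-\rho^{L})-GLg\}.$$
They measure, in units of one transmission, the value of a report obtained by broadcasting every $L$ slots. In $\theta_L$ the broadcasts are suspended while the user is being served, and in $\tilde\theta_L$ they are not.

**Lemma 2.**

*(i) $0=\tilde\theta_1\le\tilde\theta_L\le\theta_L\le1$, and both sequences are nondecreasing in $L$.*

*(ii) $\theta_L(1)=L/(L+2)$.*

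*(iii) As $G\to\infty$, $\theta_L(G)$ decreases to $\max_{\rho\in[0,1]}(\rho-\rho^{L+1})$, and $\tilde\theta_L(G)$ decreases to $\max_{\rho\in[0,1]}(\rho-\rho^{L})$.*

**Proof:** See Appendix B. ∎

### B. Policy with Interruptible Broadcasting

The extremal networks have two types of users, both with memory $\rho$. Given an admissible triple and a small $\varepsilon>0$:

- a *steady* user has $b_s=1-\varepsilon$ and weight $1$;
- a *rare* user has $b_s=\varepsilon$ and weight $B(1-\varepsilon)(1-\rho)/\varepsilon$.

There are at most $M$ steady users, and the following policy is used.

**Algorithm** $\phi_{int}(L)$. At slot $t$:

1. If some rare user reported ON in slot $t-1$, schedule the one of lowest index, and nobody else.
2. Otherwise, if $L$ divides $t$, broadcast a dummy packet.
3. Otherwise, schedule all steady users.

### C. Exact Outer Bound

Our main result shows that, as far as inclusions for all statistics are concerned, no other network or policy gains more. Let
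$$\Theta(G)=\max\Big\{N\theta_1(G),\ \sup_{L\ge1}\frac{M(L-1)+(N-M)\theta_L(G)}{L}\Big\}.$$

**Proposition 1.** *Let $G\ge1$ and $K>0$. The inclusion $\Lambda_{bc}^{N,M}\subseteq G\,\Lambda_{rel}^{N,K}$ holds for all channel statistics if and only if $\Theta(G)\le GK$.*

**Proof:** For sufficiency, we charge each report with the change it causes in a potential function. A user scheduled right after a run of dummy slots refunds the charge for the first slot of that run. This bounds the total charge by $\Theta(G)$ per slot on every sample path, up to a boundary term. For necessity, we evaluate $\phi_{int}(L)$. Details are in Appendix C. ∎

Taking $G=1$ or $K=M$ gives two measures of what dummy packets are worth.

**Proposition 2.** *(i) The least $K$ such that $\Lambda_{bc}^{N,M}\subseteq\Lambda_{rel}^{N,K}$ for all channel statistics is*
$$K^*=\begin{cases}M, & N\le 2M,\\[2pt] M+\max\limits_{L\ge2}\Big(\dfrac{N-M}{L+2}-\dfrac ML\Big)>M, & 2M<N<7M/2,\\[6pt] N/3, & N\ge 7M/2.\end{cases}$$

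*(ii) The least $G\ge1$ such that $\Lambda_{bc}^{N,M}\subseteq G\Lambda_{rel}^{N,M}$ for all channel statistics is*
$$G^*(\kappa)=\min\{G\ge1:\Theta(G)\le GM\}.$$
*It equals $1$ if and only if $\kappa\le2$. Moreover $G^*(\kappa)\ge\kappa/4$, and $G^*(\kappa)/\kappa\to1/4$ as $\kappa\to\infty$.*

**Proof:** (i) By Proposition 1 and Lemma 2(ii),
$$K^*=\Theta(1)=\max\Big\{\frac N3,\ M+\sup_{L\ge2}f_L\Big\},\qquad f_L=\frac{N-M}{L+2}-\frac ML .$$
We have $f_L\to0$, and some $f_L$ is positive exactly when $N>2M$. For $L\ge2$, the quantity $N/3-M-f_L$ is strictly increasing in $N$. At $N=7M/2$ it equals
$$\frac{M(L-3)(L-4)}{6L(L+2)},$$
which is nonnegative for every integer $L$ and zero for $L=3$. Hence $N/3$ attains the maximum exactly when $N\ge7M/2$.

(ii) The function $\Theta$ is bounded, nonincreasing, and a supremum of affine functions, so the minimum exists. It depends only on $\kappa$, and the threshold $\kappa=2$ follows from (i).

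Let $c(G)=\sup_L\theta_L(G)/L$. By Lemma 2(iii),
$$\kappa/4\le\Theta(G)/M\le1+\kappa\,c(G).$$
Since $\theta_L/L\le1/L$ and $(\rho-\rho^{L+1})/L\le\rho(1-\rho)\le1/4$, the same lemma gives $c(G)\to1/4$. The remaining claims follow. ∎

**Remarks:**

(1) The threshold $2M$ has a simple interpretation. A dummy slot followed by a data slot is dominated by an idle slot followed by a slot that serves everybody. The latter pair uses $N$ transmissions in two slots.

(2) The value $L/(L+2)$ compares two ways of detecting a long ON period that starts at a random time. Broadcasts every $L$ slots lose $(L+1)/2$ slots of it on average. Data transmissions every $l$ slots lose $(l-1)/2$. These losses agree at $l=L+2$.

(3) For $N=2M+1$, the violating network has $M+1$ rare users, and only their reports are used in dummy slots. Thus one report beyond the limit $M$ already breaks the benchmark. For example, $K^*=38/35$ when $N=3$ and $M=1$.

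## V. Periodic Broadcasting and the Many-user Regime

The policy $\phi_{int}$ stops broadcasting for the sake of a single user, and its analysis requires $\varepsilon\ll1/N$. In the regime of [1], transition probabilities stay above a fixed $\delta$ while the network grows. For that regime we use the following policy.

**Algorithm** $\phi_{per}(L)$.

1. Broadcast a dummy packet in every slot divisible by $L$.
2. Select the rare users that reported ON, keeping the $M$ of lowest index if there are more. Complete the selection to $M$ users with steady users, in order of index.
3. Schedule the selected users in the next $L-1$ slots.

Define
$$\tilde\Theta(G)=\sup_{L\ge1}\frac{M(L-1)+(N-M)\tilde\theta_L(G)}{L},\qquad \tilde G(\kappa)=\min\{G\ge1:\tilde\Theta(G)\le GM\}.$$
The minimum exists for the same reason as in Proposition 2.

**Proposition 3.** *Let $G\ge1$ and $K>0$.*

*(i) If $\tilde\Theta(G)\le GK$, then for all channel statistics and all $\mathbf r\ge0$,*
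$$V_{fix}(\mathbf r,N,M)\le G\,V_{rel}(\mathbf r,N,K),\qquad V_{bc}(\mathbf r,N,M)\le G\,V_{rel}(\mathbf r,N,K)+\tfrac14\|\mathbf r\|_2 .$$

*(ii) If $\tilde\Theta(G)>GK$, then some $\phi_{per}(L)$ earns more than $G\,V_{rel}(\mathbf r,N,K)$ on a network of steady and rare users with positive weights. The period and the two user types depend only on $G$, $N/M$ and $K/M$.*

**Proof:** We correct the charges of Proposition 1 by a term whose mean is zero when the dummy slots are fixed. For adaptive dummy slots, the term is controlled by the independence of the channels. Details are in Appendix D. ∎

To compare with $V_{str}$, we need the fact that the relaxation is nearly attainable without dummy packets. The next lemma is an instance of the simulation method of Hong, Xie, Chen and Wang [7], and we claim no novelty for it.

**Lemma 3.** *If $p^i_{01},p^i_{10}\ge\delta$ for all $i$, then*
$$V_{str}(\mathbf r,N,M)\ge V_{rel}(\mathbf r,N,M)-\frac{\|\mathbf r\|_\infty\sqrt M}{4\delta}.$$

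**Proof:** See Appendix E. ∎

**Proposition 4.** *Fix a rational $\kappa\ge1$, and let $M$ range over the integers for which $N=\kappa M$ is an integer. Let $\mathcal G_M(\delta,R)$ be the supremum of $V_{bc}/V_{str}$ over all statistics with $p^i_{01},p^i_{10}\ge\delta$ and all positive weights with $\max_i r_i\le R\min_i r_i$.*

*(i) For fixed $\delta$ and $R$, we have $\mathcal G_M(\delta,R)\le\tilde G(\kappa)+O(M^{-1/2})$.*

*(ii) For every $G<\tilde G(\kappa)$, there are $\delta>0$ and $R$ such that $\mathcal G_M(\delta,R)>G$ for all $M$.*

*(iii) $\tilde G(\kappa)=1$ if and only if $\kappa\le2$. As $\kappa\to\infty$, $\tilde G(\kappa)/\kappa\to2/(9\sqrt3)=0.128\ldots$*

**Proof:** (i) Serving $M$ fixed users gives $V_{str}\ge\delta M\min_i r_i$. Combine this with Proposition 3(i) for $K=M$ and with Lemma 3.

(ii) The case $G<1$ is trivial. Otherwise apply Proposition 3(ii) with $K=M$, and use $V_{str}\le V_{rel}$.

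(iii) If $\kappa\le2$, then $\tilde\Theta(1)\le\Theta(1)=M$. If $\kappa>2$, Lemma 2 gives $\tilde\theta_L(1)\to1$ as $L\to\infty$. Hence $(N-M)\tilde\theta_L(1)>M$ for large $L$, and $\tilde\Theta(1)>M$.

For the limit, let $\tilde c(G)=\sup_L\tilde\theta_L(G)/L$. Then
$$(\kappa-1)\,\tilde c(G)\le\tilde\Theta(G)/M\le1+\kappa\,\tilde c(G).$$
By Lemma 2, $\tilde c(G)$ decreases to
$$\sup_{L\ge2}\ \max_\rho\frac{\rho-\rho^L}{L}=\sup_{L\ge2}\ (L-1)L^{-2-1/(L-1)} .$$
The term for $L=3$ is $2/(9\sqrt3)$. The terms for $L=2,4,5,6,7$ are at most $1/8$ by evaluation, and later terms are at most $1/L\le1/8$. ∎

**Remarks:**

(1) For $N\le2M$, the guarantees of [1] relative to $\Lambda_{rel}^{N,M}$ are also guarantees relative to every broadcasting policy.

(2) The policy of [1, Sec. IV] collects at most $M$ reports per slot on average. Any such policy stays inside $\Lambda_{rel}^{N,M}$, because the relaxed system could send data to each reporting user. For every $\kappa>2$, there are therefore fixed channel types on which periodic broadcasting beats it by a constant factor, however large $M$ is.

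## VI. Conclusion

We determined the largest gain from dummy packet broadcasting over the relaxed benchmark, for positively correlated ON/OFF channels and every $N$ and $M$. A gain is possible exactly when there are more than two users per simultaneous transmission. The extremal networks consist of users that are rarely ON, possibly together with users that are almost always ON.

Our results concern the largest gain over channel statistics, and they do not charge for the uplink cost of reports. For $N\le2M$ we have shown $\Lambda_{str}^{N,M}\subseteq\Lambda_{bc}^{N,M}\subseteq\Lambda_{rel}^{N,M}$. Whether the first inclusion is always an equality in this range remains open.

## References

[1] W. Ouyang, A. Eryilmaz, N. B. Shroff, "Scheduling in time-correlated wireless networks with imperfect CSI and stringent constraint," arXiv:1403.7773, 2014.

[2] W. Ouyang, A. Eryilmaz, N. B. Shroff, "Low-complexity optimal scheduling over correlated fading channels with ARQ feedback," *WiOpt*, 2012.

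[3] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, 1988.

[4] K. Liu, Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," arXiv:0810.4658.

[5] S. Guha, K. Munagala, P. Shi, "Approximation algorithms for restless bandit problems," *Journal of the ACM*, 2010. Numbering follows arXiv:0711.3861.

[6] C. Li, M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: capacity regions and algorithms," arXiv:1003.2675.

[7] Y. Hong, Q. Xie, Y. Chen, W. Wang, "Restless bandits with average reward: breaking the uniform global attractor assumption," arXiv:2306.00196.

[8] D. Narasimha, N. Gast, "Model predictive control is almost optimal for heterogeneous restless multi-armed bandits," arXiv:2511.08097.

[9] P. Chaporkar, A. Proutiere, "Optimal joint probing and transmission strategy for maximizing throughput in wireless systems," *IEEE JSAC*, 2008.

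[10] M. Johnston, I. Keslassy, E. Modiano, "Channel probing in opportunistic communication systems," *IEEE Transactions on Information Theory*, 2017.

[11] M. Larrañaga, M. Assaad, A. Destounis, G. S. Paschos, "Asymptotically optimal pilot allocation over Markovian fading channels," arXiv:1608.08413.

[12] "Send pilot or data? Leveraging age of channel state information for throughput maximization," arXiv:2503.13866.

## Appendix A: Proof of Lemma 1

**Lower bound.** Let $\mathcal H_i$ be the convex hull of $(0,0)$ and the points $(s^i_l,x^i_l)$. Any choice of points $(s_i,x_i)\in\mathcal H_i$ is realized by independent randomization at time $0$.

Maximize $\sum_i r_is_i$ over these choices, subject to $\sum_ix_i\le K$. The origin is strictly feasible, so Lagrange duality applies. The dual function is continuous at $\omega=0$, so the value is the right side of (1).

**A potential for one user.** Fix a user of weight $r$, drop its index, and write $g=g(r)$. Since $b_{0,l}\le p_{11}$, we have $s_l\le p_{11}x_l$. Together with $x_l\le1$, this gives $g\le(rp_{11}-1)^+$.

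Hence $\hat r=\max\{r,1/p_{11}\}$ satisfies $g(\hat r)=g$. Following [5], define
$$P=\frac{\hat rp_{11}-1-g}{p_{10}}\ge0,\qquad H=\hat r+P,\qquad B=b_sH,\qquad \Gamma=1+g-p_{01}H .$$
Then $p_{10}H=\hat r-1-g$, and the inequality $\hat rs_l-x_l\le g$ rearranges to
$$Hb_{0,l}=B(1-\rho^l)\le1+lg.\tag{3}$$
Thus $(\rho,B,g)$ is admissible, and the case $l=1$ gives $\Gamma\ge0$. Direct substitution gives
$$p_{11}H-P=1+g,\qquad P=\rho H-\Gamma.\tag{4}$$

**Accounting.** Fix $G\ge1$. Reveal all channels at slot $-1$, and regard it as a dummy slot. Let $\mathbb E_t$ denote expectation given the scheduler's randomness and all reports before slot $t$.

Suppose the user reports in slot $t$, and its previous report was $c$, made $l$ slots earlier. Put
$$D[t]=r\,a[t]C[t]+P\,(C[t]-c)-Glg .$$
Put $D[t]=0$ if the user does not report. The middle terms telescope and the gaps $l$ sum to at most $T$, so
$$r\sum_{t<T}a[t]C[t]\le GgT+P+\sum_{t<T}D[t].\tag{5}$$

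If the user is scheduled, then $\mathbb E_tD[t]\le Hb_{c,l}-Pc-lg$. We use (3) when $c=0$, and (4) with $b_{1,l}\le p_{11}$ when $c=1$. This gives
$$\mathbb E_tD[t]\le1-\Gamma\,\mathbf 1\{c=0,\ l=1\}.\tag{6}$$

**Upper bound.** Take $G=1$ and sum (5) and (6) over the users. Every $\boldsymbol\lambda\in\Lambda_{rel}^{N,K}$ then satisfies $\mathbf r\cdot\boldsymbol\lambda\le K+\sum_ig_i(r_i)$. Replacing $\mathbf r$ by $\mathbf r/\omega$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Write both objectives as $B(\rho-\rho^{L+j})-GLg$, where $j=1$ for $\theta_L$ and $j=0$ for $\tilde\theta_L$.

**(i)** The bounds follow from (2) with $l=L$ and from the admissibility of $(\rho,0,0)$.

For monotonicity, take an admissible triple and put
$$q=\frac L{L+1},\qquad \rho'=1-q(1-\rho),\qquad g'=qg .$$
If $Y$ is binomial with parameters $l$ and $q$, then $\mathbb E\rho^Y=(\rho')^l$. Inequality (2) also holds at $l=0$. Averaging it over $Y$ shows that $(\rho',B,g')$ is admissible.

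Since $G(L+1)g'=GLg$, it remains to show that $F(L+1)\ge F(L)$, where
$$F(t)=(1-w)-(1-w)^{t+j},\qquad w=\frac{L(1-\rho)}{t},\qquad t\ge L .$$
Using $\ln(1-w)\le-w$,
$$F'(t)=\frac wt-(1-w)^{t+j}\Big[\ln(1-w)+\frac{(t+j)w}{t(1-w)}\Big]\ge\frac wt\Big[1-(1-w)^{t+j-1}(tw+j)\Big].$$
With $u=t+j-1\ge0$, we have $tw+j\le1+uw\le(1-w)^{-u}$. Hence $F'\ge0$.

**(ii)** For $1\le k\le L$ we have $\rho^k+\rho^{L+1-k}\le1+\rho^{L+1}$. So the mean of $\rho,\dots,\rho^L$ is at most the mean of $1,\rho,\dots,\rho^{L+1}$. Equivalently,
$$\rho-\rho^{L+1}\le\frac L{L+2}\,(1-\rho^{L+2}).$$
Applying (2) with $l=L+2$ gives $\theta_L(1)\le L/(L+2)$.

Conversely, choose $B$ and $g$ so that (2) is an equality at $l=L+1$ and $l=L+2$:
$$g=B(1-\rho)\rho^{L+1},\qquad 1/B=1-\rho^{L+2}-(L+2)(1-\rho)\rho^{L+1}>0 .$$
The triple is admissible because $1-\rho^l$ is concave in $l$. As $\rho\to1$, we have $1/B\sim\binom{L+2}2(1-\rho)^2$. The objective is
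$$B(1-\rho)\sum_{k=1}^L(\rho^k-\rho^{L+1})\sim B\binom{L+1}2(1-\rho)^2\to\frac L{L+2}.$$

**(iii)** Both functions are nonincreasing in $G$, and the triples $(\rho,1,0)$ give the lower bounds.

For the upper bounds, let $n=\lfloor G\rfloor\ge L$ and
$$c_n=\sup_{0<\rho<1}\frac{\rho-\rho^{L+j}}{1-\rho^n}\le1 .$$
By (2), $B(\rho-\rho^{L+j})\le c_n(1+ng)\le c_n+GLg$. The ratios extend continuously to $[0,1]$ and decrease pointwise to $\rho-\rho^{L+j}$ as $n\to\infty$. By Dini's theorem, $c_n\to\max_\rho(\rho-\rho^{L+j})$. ∎

## Appendix C: Proof of Proposition 1

### Sufficiency

We use the notation of Appendix A and write $\theta_l=\theta_l(G)$. For a given user, let
$$e_l=B(\rho-\rho^{l+1})-Glg .$$
Admissibility gives $e_l\le\theta_l$. Also $B(1-\rho)=p_{01}H$, so (3) at $l+1$ gives
$$e_l\le B(1-\rho^{l+1})-B(1-\rho)-lg\le\Gamma.\tag{7}$$

Consider a report in a dummy slot. If $c=1$, then $D[t]\le0$. If $c=0$, then (4) gives
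$$\mathbb E_tD[t]=Pb_{0,l}-Glg=e_l-\Gamma b_{0,l}.$$
Together with (6), this shows $\mathbb E_tD[t]\le\mathbb E_tZ[t]$, where the *charge* $Z[t]$ is
$$Z[t]=\begin{cases}1-\Gamma\,\mathbf 1\{c=0,\ l=1\}, & \text{if the user is scheduled},\\ \min\{\theta_l,\Gamma\}-\Gamma C[t], & \text{in a dummy slot with } c=0,\\ 0, & \text{otherwise.}\end{cases}$$

We now bound the total charge on each sample path. Cut the slots $0,\dots,T-1$ into segments, each consisting of $L-1\ge0$ data slots followed by a maximal run of $k\ge1$ dummy slots. Some data slots may be left over at the end.

Each segment is preceded by a dummy slot. So every report in the first slot of its run has $l\le L$, and later reports in the run have $l=1$.

Consider a run together with the data slot that follows it. If the run ends at $T-1$, append an empty data slot. Over these $k+1$ slots, the charges of one user are bounded as follows.

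- *A user not scheduled in that data slot* is charged at most $\theta_L+(k-1)\theta_1$, by Lemma 2(i).

- *A user scheduled in that data slot* is charged at most $1+(k-1)\theta_1$. This is clear if its last report before the run was ON, since its first charge is then $0$. Otherwise the term $\min\{\theta_l,\Gamma\}$ in its first charge is cancelled by a term $-\Gamma$. That term occurs at its first ON report in the run or, if there is none, in the data slot.

At most $M$ users are scheduled and $\theta_L\le1$. The total over all users is therefore at most
$$M+(N-M)\theta_L+(k-1)N\theta_1 .$$
Every other data slot is charged at most $M$.

Assign $M$ to each data slot, and the remainder to the runs. A segment, which has length $L+k-1$, then receives at most
$$\big[M(L-1)+(N-M)\theta_L\big]+(k-1)N\theta_1\le(L+k-1)\,\Theta(G).$$
Letting $L\to\infty$ in the definition of $\Theta$ shows $\Theta(G)\ge M$. So the total charge is at most $T\,\Theta(G)+M$.

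By (5), every $\boldsymbol\lambda\in\Lambda_{bc}^{N,M}$ satisfies
$$\mathbf r\cdot\boldsymbol\lambda\le\Theta(G)+G\sum_ig_i(r_i).$$
If $\Theta(G)\le GK$, replace $\mathbf r$ by $\mathbf r/\omega$ and apply Lemma 1. This gives $V_{bc}(\mathbf r,N,M)\le G\,V_{rel}(\mathbf r,N,K)$.

### Necessity

Suppose $\Theta(G)>GK$. Then there are an admissible triple and a pair $(L,m)$, with either $(L,m)=(1,0)$ or $L\ge2$ and $m=M$, such that
$$\frac{m(L-1)+(N-m)B(\rho-\rho^{L+1})}{L}>G\big[K+(N-m)g\big].\tag{8}$$
Take $m$ steady users and $N-m$ rare users.

*The relaxed system.* A steady user has $g_i(1)=0$. A rare user has weight $r=Bp_{10}/\varepsilon$ and $b_{0,l}=\varepsilon(1-\rho^l)$. By (2),
$$rs_l-x_l=\frac{p_{10}\big[B(1-\rho^l)-1\big]-b_{0,l}}{b_{0,l}+lp_{10}}\le g .$$
Lemma 1 with $\omega=1$ therefore gives
$$V_{rel}(\mathbf r,N,K)\le K+(N-m)g.\tag{9}$$

*Steady users under $\phi_{int}(L)$.* In a slot not divisible by $L$, a steady user succeeds whenever it is ON and all rare users were OFF in the previous slot. Its throughput is thus at least $(1-N\varepsilon)(1-\varepsilon)(L-1)/L$.

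*Rare users under $\phi_{int}(L)$.* Fix a rare user $i$ and an integer $J$. For a positive multiple $t$ of $L$ and $1\le j\le J$, let $E_{t,j}$ be the event that:

- user $i$ is OFF at $t-L$ and ON throughout $[t,t+j]$;
- all other rare users are OFF throughout $[t-L,t+J]$.

On this event no rare user reports ON in slot $t-L$. Hence no rare user reports strictly between $t-L$ and $t$, and $t$ is a dummy slot. User $i$ is then served in slots $t+1,\dots,t+j$, and it succeeds in slot $t+j$.

If $t<t'$ and $t+j=t'+j'$, then $E_{t,j}$ and $E_{t',j'}$ prescribe opposite states for user $i$ at $t'-L$. So no success is counted twice. Since $p_{11}\ge\rho$, for small $\varepsilon$ we have
$$\Pr(E_{t,j})\ge\big(1-N(L+J+1)\varepsilon\big)(1-\varepsilon)\,\varepsilon\,(1-\rho^L)\,\rho^j .$$
Summing over $j$, the weighted throughput of user $i$ is at least
$$\big(1-N(L+J+1)\varepsilon\big)(1-\varepsilon)^2(1-\rho^J)\,\frac{B(\rho-\rho^{L+1})}{L}.$$

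Choose $J$ large and then $\varepsilon$ small. The total weighted throughput is then arbitrarily close to the left side of (8), or exceeds it. By (9), it is larger than $G\,V_{rel}(\mathbf r,N,K)$. ∎

## Appendix D: Proof of Proposition 3

**(i)** For each user let $\mu=(1-\rho)P/\rho$. By (4), $P\le\rho(\hat r+P)$, so $\mu\le\hat r$. If $\hat r\ne r$, then $P=0$. Hence $0\le\mu\le r$ in all cases.

In a dummy slot, put $\tilde D[t]=D[t]+\mu\,(C[t]-b_s)$. With the convention $b_{0,0}=0$, direct computation and (4) give
$$\mathbb E_t\tilde D[t]=\begin{cases}-(1-b_s)P(1-\rho^{l-1})-Glg\le0, & c=1,\\ Pb_{0,l-1}-Glg=\tilde e_l-\Gamma b_{0,l-1}, & c=0,\end{cases}$$
where $\tilde e_l=B(\rho-\rho^l)-Glg\le\tilde\theta_l$.

Let $\sigma=b_{0,l-1}/b_{0,l}\in[0,1)$. By (7), $\tilde e_l\le\sigma e_l\le\sigma\Gamma$. It follows that $\Gamma b_{0,l-1}\ge\tilde e_l\,b_{0,l}$. So for $c=0$,
$$\mathbb E_t\tilde D[t]\le(1-b_{0,l})\,\tilde e_l\le(1-b_{0,l})\min\{\tilde\theta_l,\Gamma\}.$$
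We may therefore charge a report in a dummy slot by
$$\min\{\tilde\theta_l,\Gamma\}\,\mathbf 1\{c=0,\ C[t]=0\},$$
and keep the earlier charges in data slots.

Use the segments of Appendix C. Since $\tilde\theta_1=0$, only the first slot of a run is charged.

- If $k=1$, a user scheduled in the next slot pays at most $1$ over the two slots, and any other user pays at most $\tilde\theta_L$.
- If $k\ge2$, the run costs at most $N\tilde\theta_L\le M+(N-M)\tilde\theta_L$, and the next slot costs at most $M$.

In both cases the run and the next slot cost at most $kM+(N-M)\tilde\theta_L$. A segment thus receives at most
$$\big[M(L-1)+(N-M)\tilde\theta_L\big]+(k-1)M\le(L+k-1)\,\tilde\Theta(G),$$
and the total charge is at most $T\,\tilde\Theta(G)+M$.

It remains to account for the correction. In slot $t$ it contributes $\mathbb E[W_t\,\mathbf 1\{t\text{ is a dummy slot}\}]$, where
$$W_t=\sum_i\mu_i\,(b^i_s-C_i[t]).$$
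By stationarity, $\mathbb EW_t=0$. So the contribution vanishes when the dummy slots are independent of the channels. For an arbitrary policy, it is at most
$$\mathbb EW_t^+\le\tfrac12\sqrt{\operatorname{Var}W_t}\le\tfrac14\|\mathbf r\|_2 .$$
By (5),
$$\mathbf r\cdot\boldsymbol\lambda\le\tilde\Theta(G)+G\sum_ig_i(r_i)+\tfrac14\|\mathbf r\|_2,$$
and the last term is absent for fixed dummy slots. Rescaling $\mathbf r$ and applying Lemma 1 proves (i).

**(ii)** Choose $L\ge2$ and an admissible triple such that
$$\frac{(L-1)+(\kappa-1)B(\rho-\rho^L)}{L}>G\Big[\frac KM+(\kappa-1)g\Big].\tag{10}$$
We may assume $B>0$, because $(\rho,1,0)$ does at least as well as any triple with $B=0$. Take $M$ steady users and $N-M$ rare users, and run $\phi_{per}(L)$.

The expected number of rare users that are ON in a dummy slot is at most $N\varepsilon$. So on average at least $M(1-\kappa\varepsilon)$ steady users are selected, independently of their own channels.

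By Markov's inequality, a rare user that reports ON is selected with probability at least $1-\kappa\varepsilon$. It then succeeds $j$ slots later with probability $b_{1,j}\ge\rho^j$, for $1\le j\le L-1$.

The total weighted throughput is therefore at least $M(1-\kappa\varepsilon)(1-\varepsilon)$ times the left side of (10). By (9), it exceeds $G\,V_{rel}(\mathbf r,N,K)$ for small $\varepsilon$. All the choices depend only on $G$, $\kappa$ and $K/M$. ∎

## Appendix E: Proof of Lemma 3

Simulate one of the policies of Lemma 1 with $K=M$. It has virtual beliefs $\hat\pi_i[t]$, initially equal to the true ones, and requests $\hat a_i[t]$. Schedule the requesting users in order of index, up to $M$ of them, and refuse the others.

Each requesting user receives a virtual report with law Bernoulli$(\hat\pi_i[t])$. For a scheduled user, this report is maximally coupled with the true report. For a refused user, it is drawn independently. Given the past, the virtual reports are independent across users, so the simulation has the law of the relaxed system.

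In particular, the requests are independent across users. Their means converge, because each threshold policy is a finite aperiodic chain, and the limits sum to at most $M$. Hence the probability $f_i[t]$ that user $i$ is refused converges to some $f_i$. The number of requests has variance at most its mean, so
$$\sum_if_i=\lim_{t\to\infty}\mathbb E\Big(\sum_i\hat a_i[t]-M\Big)^+\le\frac{\sqrt M}2 .$$

Let $d_i[t]=\mathbb E|\pi_i[t]-\hat\pi_i[t]|$. The next belief is $p^i_{01}$ plus $\rho_i$ times the posterior probability that the channel is currently ON. The true and virtual posteriors differ in conditional mean by $|\pi_i[t]-\hat\pi_i[t]|$ if the user is not refused, and by at most $1$ if it is. Thus
$$d_i[t+1]\le\rho_i\big(d_i[t]+f_i[t]\big).$$
User $i$ loses at most $d_i[t]+f_i[t]$ in slot $t$ relative to the simulation. In the long run this is at most $f_i/(1-\rho_i)\le f_i/(2\delta)$. Multiplying by $r_i$ and summing over the users proves the lemma. ∎
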